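# A short proof of the approximation bounds for multivariate microaggregation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Microaggregation protects numerical microdata by forming groups of at least $k$ records and publishing the group centroids. Domingo-Ferrer, Sebé and Solanas gave a polynomial-time algorithm, μ-Approx, with approximation ratio $(2k-1)m$ for the within-groups sum of distances and $2(2k-1)m^2$ for the within-groups sum of squares, where $m=\max(2k-1,3k-5)$. We give a short, self-contained proof that these ratios are attainable in quadratic time for every dataset and every $k\ge2$. It combines a double count around a circle with a known greedy selection, and it yields the smaller ratios $4k$ and $8k$. The same double count gives the bounds for μ-Approx itself. The first holds for every run. The second, as literally stated, is false if the choices left open by the algorithm are made badly, as we show by an example. We prove it for all runs in which records of the same group are at most $4k-5$ forest edges apart. This covers the case presupposed by the original proof, and one admissible selection rule ensures it on every dataset.

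*Keywords:* Microaggregation; Statistical disclosure control; Microdata protection; Approximation algorithms; $k$-anonymity

## 1. Introduction

An agency that releases individual records must keep them useful while preventing the identification of respondents. Microaggregation [1,2] does this by replacing each record with the average of a group of similar records. When applied to the identifying attributes, it provides $k$-anonymity [3]. Once the minimum group size is fixed, the remaining task is to lose as little information as possible. For multivariate data this is NP-hard [4], which makes approximation bounds of interest.

We first fix notation, then review the known bounds, and then describe our contribution.

### 1.1. Basics of microaggregation

Let $V$ be a set of $n$ records in $\mathbb R^p$, where different records may have equal values. Let $d$ be the Euclidean distance, and let $2\le k\le n$. A *$k$-partition* is a partition of $V$ into groups of at least $k$ records. Write $c(G)$ for the centroid of a group $G$. For $q\in\{1,2\}$, the cost of a partition $P$ is

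$$\mu_q(P)=\sum_{G\in P}\ \sum_{u\in G}d(u,c(G))^q .$$

Thus $\mu_1$ is the within-groups sum of distances and $\mu_2$ is the within-groups sum of squares, SSE. The minimum of $\mu_q$ over all $k$-partitions is denoted by $\mathrm{OPT}_q$. Throughout, $m=\max(2k-1,3k-5)$.

### 1.2. Known approximation bounds

Domingo-Ferrer, Sebé and Solanas [5] obtained the first bounds for general $k$. Their algorithm μ-Approx builds and then decomposes a forest, using two procedures of Aggarwal et al. [6]. Theorems 1 and 2 of [5] state that the resulting $k$-partition $P$ satisfies

$$\mu_1(P)\le(2k-1)\,m\,\mathrm{OPT}_1, \tag{1}$$

$$\mu_2(P)\le2(2k-1)\,m^2\,\mathrm{OPT}_2. \tag{2}$$

Bound (2) is the main result. The two proofs use seven lemmata, the decomposition of [6], and a result of [2] limiting the group sizes in an optimal partition.

Laszlo and Mukherjee [7] proved ratios $O(k)$ for $\mu_1$ and $O(k^2)$ for $\mu_2$ with another heuristic. The work closest to ours is that of Epasto, Mahdian, Mirrokni and Zhong [8, Section 3.4] on clustering with a minimum cluster size. They bound the optimum from below by nearest-neighbor distances, and obtain an $O(k)$ ratio for each fixed power of the distance. Their algorithm is designed for parallel computation and is built from near-neighbor graphs and ruling sets.

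### 1.3. Contribution and plan of this paper

The result of [5] says that the ratios in (1) and (2) are attainable in polynomial time, and that μ-Approx attains them. We treat both assertions.

- *Attainability.* For every dataset and every $k\ge2$, a quadratic-time algorithm satisfies (1) and (2), with ratios $4k$ and $8k$ (Theorem 1). The whole proof consists of Lemmata 1 and 2. It needs no forest, no decomposition, no information about optimal group sizes and no cited result.
- *The partition of μ-Approx.* Bound (1) holds for every run. Bound (2) holds whenever records of the same group are at most $4k-5$ forest edges apart, which an admissible selection rule always ensures (Theorem 2). Some restriction is necessary, because (2) is false for unrestricted runs (Example 2).

The order $O(k)$ is already in [8], and the greedy selection we use is due to Chan, Dinitz and Gupta [9]; see also Jung, Kannan and Lutz [10]. Our contribution is the short derivation from the circular count in Lemma 1, together with the counterexample and the selection rule.

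Section 2 gives the lower bound on the optimum. Section 3 proves attainability, and Section 4 deals with μ-Approx. Section 5 concludes. All lemmata are proven in the Appendix.

## 2. Background: Nearest-neighbor radii

The *radius* $r(u)$ of a record $u$ is its distance to the $(k-1)$-th nearest of the other records. Put

$$R_q=\sum_{u\in V}r(u)^q .$$

Both of our theorems compare a partition with $R_q$ and then apply the following lemma.

**Lemma 1.** *For $q\in\{1,2\}$, it holds that $R_q\le qk\,\mathrm{OPT}_q$.*

The proof places each optimal group on a circle and charges each radius to an arc of $k$ records. Every record is then charged exactly $k$ times, whatever the size of its group. Counting arcs of a circle is a standard device, best known from Katona [11]. An inequality of the same form, with $2^{2q+1}k$ in place of $qk$, is Lemma 3.10 of [8].

**Note 1.** The corresponding argument in [5] limits optimal groups to $2k-1$ records and passes through the $(2k-2)$-th nearest neighbor (Inequality (8) there). That intermediate inequality fails for two separate clusters of $k$ identical records, where the optimum is zero. Lemma 1 avoids both steps.

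## 3. An approximation algorithm without forests

**Algorithm** (*Seeds*$(V,k)$).

1. Scan the records by nondecreasing radius. Declare $u$ a *seed* if $d(u,s)>2r(u)$ for every seed $s$ declared earlier.
2. Assign each record to a nearest seed. Let $P^*$ be the resulting partition, with one group per seed.

Ties are broken arbitrarily. Step 1 is the construction of a density net in [9,10].

**Example 1.** Let $k=2$ and $V=\{0,1,3,7,9,20\}$. The radii are $1,1,2,2,2,11$. Scanning from left to right gives the seeds $0$ and $7$, and hence the groups $\{0,1,3\}$ and $\{7,9,20\}$. □

**Lemma 2.** *$P^*$ is a $k$-partition, and $\mu_q(P^*)\le4R_q$ for $q\in\{1,2\}$.*

Lemmata 1 and 2 together give the following result. Its last sentence follows from $4k\le(2k-1)^2\le(2k-1)m$ for $k\ge2$.

**Theorem 1** (*Bounds for Seeds*). *For every dataset and every $k$ with $2\le k\le n$, Algorithm Seeds returns a $k$-partition $P^*$ such that*

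$$\mu_1(P^*)\le4k\,\mathrm{OPT}_1,\qquad \mu_2(P^*)\le8k\,\mathrm{OPT}_2 .$$

*In particular, $P^*$ satisfies Bounds (1) and (2).*

### 3.1. Computational complexity

Each radius is found from $n-1$ distances by linear-time selection. After the radii are sorted, each of the two steps compares every record with at most $n$ seeds. The total is $O(pn^2)$ arithmetic operations, which is quadratic in $n$, as for μ-Approx.

## 4. Approximation error of μ-Approx vs optimal microaggregation

The first two steps of μ-Approx are the following procedures, taken in [5] from [6].

- FOREST starts with no edges. Call a component *small* if it has fewer than $k$ records. While small components exist, it picks one and takes its record $u$ with no outgoing edge. It then adds an edge from $u$ to a record outside the component that is among the $k-1$ nearest neighbors of $u$.
- DECOMPOSE-COMPONENT repeatedly splits a tree with more than $m$ records into two, either by deleting an edge or by cutting at a vertex. In a cut at a vertex, one side keeps the vertex and the other receives a *Steiner copy*. The copy keeps that side connected but does not count as one of its records.

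As in [5], let $P$ be a $k$-partition obtained after these two steps. We identify each Steiner copy with its original and write $|e|$ for the length of an edge $e$. Only two properties are needed, and both are immediate from the procedures.

**(F1)** Each record $u$ is the tail of at most one forest edge, and that edge has length at most $r(u)$.

**(F2)** Each group $G\in P$ has at most $m$ records and lies in a subtree $T(G)$ of the forest. Different groups have edge-disjoint subtrees.

Let $\ell$ be the largest number of edges on the forest path between two records of the same group. The next lemma is the tree estimate of [5], summed over edges instead of records.

**Lemma 3.** *For $q\in\{1,2\}$, it holds that $\mu_q(P)\le m\,\ell^{\,q-1}R_q$.*

The order in which FOREST picks components is left free in [5], which expressly allows a prescribed rule. We propose the following one.

**Small-first rule.** Each small component designates its outgoing edge when it is formed, in any way that FOREST permits. Whenever possible, FOREST picks a small component whose designated edge ends in another small component.

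**Lemma 4.** *Under the small-first rule, every path in the forest has at most $4k-5$ edges.*

Lemmata 1 and 3 give the two inequalities below. The remaining assertions follow from Lemma 4 and from the inequalities $m\le4k-5$ and $k(4k-5)\le(2k-1)^2\le(2k-1)m$.

**Theorem 2** (*Bounds for μ-Approx*). *Every $k$-partition $P$ obtained in Step 2 of μ-Approx satisfies*

$$\mu_1(P)\le km\,\mathrm{OPT}_1,\qquad \mu_2(P)\le2km\ell\,\mathrm{OPT}_2 .$$

*Hence Bound (1) always holds, and Bound (2) holds whenever $\ell\le4k-5$. The latter condition is met in each of these cases:*

*(a) every tree $T(G)$ has at most $m$ edges;*

*(b) FOREST follows the small-first rule, whatever the dataset and whatever choices DECOMPOSE-COMPONENT makes.*

Case (a) is the one presupposed in [5], where Inequality (17) charges each edge of $T(G)$ to a different record of $G$. However, a tree can accumulate many Steiner copies. The next example shows that Bound (2) can then fail.

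**Example 2.** Take $k=2$, so that $m=3$ and the ratio in (2) is $54$. For $L\ge2$, consider the $2L+2$ records

$$v_i=(i,0)\quad(0\le i\le L+1),\qquad w_i=\bigl(i,\tfrac32(-1)^i\bigr)\quad(1\le i\le L).$$

For $i\ge1$, record $v_{i-1}$ is a nearest neighbor of $v_i$, and $v_i$ is the nearest neighbor of $w_i$. (Ties can be removed by slightly widening the horizontal gaps from left to right.) Let FOREST pick the singletons $v_1,\dots,v_{L+1},w_1,\dots,w_L$ in this order. It builds the path $v_0v_1\cdots v_{L+1}$ with a leaf $w_i$ attached to each inner vertex $v_i$.

DECOMPOSE-COMPONENT may start each split from any candidate vertex. Let it choose $w_1,\dots,w_L$ in turn. When $w_i$ is chosen, its tree has $2(L-i)+4>m$ records. With $w_i$ as root, exactly $k-1=1$ record lies outside the subtree of its only child $v_i$. Step 4(b) of Procedure 2 in [5] therefore applies: it splits off $\{w_i,v_i\}$ and leaves a Steiner copy of $v_i$ on the path.

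The last group is $\{v_0,v_{L+1}\}$, so $\mu_2(P)\ge(L+1)^2/2$.

For comparison, take the pairs $\{v_i,w_i\}$, add $v_0$ to the first pair and add $v_{L+1}$ to the last. Each remaining pair costs $9/8$ and each of the two triples costs $13/6$. Thus

$$\mathrm{OPT}_2\le\tfrac98(L-2)+\tfrac{13}{3}<\tfrac98(L+2),\qquad\text{and so}\qquad \frac{\mu_2(P)}{\mathrm{OPT}_2}>\frac{4L}{9}.$$

The ratio exceeds $54$ for $L\ge122$ and is unbounded as $L$ grows. The later steps of μ-Approx leave this partition unchanged. □

## 5. Practical implications and conclusions

The guarantees of [5] can be obtained from two short observations. The sum of the $q$-th powers of the radii is at most $qk$ times the optimum, and grouping around well-separated seeds costs at most four times that sum. This gives ratios $4k$ and $8k$ without any forest.

Implementations of μ-Approx that rely on Bound (2) should not leave all their choices unrestricted. The small-first rule suffices, and it adds only a scan of the small components before each of the at most $n-1$ merges.

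Our results concern the worst case. We have not compared the typical information loss of Algorithm Seeds with that of the usual heuristics.

## Appendix. Proofs

The four proofs are independent of one another. The first two establish Theorem 1.

**Proof** (*Lemma 1*). Let $G$ be a group of a $k$-partition that is optimal for $\mu_q$, and let $c=c(G)$. Arrange the records of $G$ on a circle in any order. Let $A(u)$ be the arc of $k$ consecutive records starting at $u$.

This arc contains $k-1$ records other than $u$, so one of them, say $v$, has $d(u,v)\ge r(u)$. Since $(a+b)^q\le q(a^q+b^q)$ for $q\in\{1,2\}$,

$$r(u)^q\le\bigl(d(u,c)+d(v,c)\bigr)^q\le q\sum_{w\in A(u)}d(w,c)^q .$$

Each $w\in G$ lies in $A(u)$ for exactly $k$ records $u$. Summing over $u\in G$ and then over the groups proves the lemma. □

**Proof** (*Lemma 2*). By the scanning order, distinct seeds $s,s'$ satisfy $d(s,s')>2\max(r(s),r(s'))$. Hence a record within distance $r(s)$ of $s$ is farther than $r(s)$ from every other seed, and it is assigned to $s$. There are at least $k$ such records, counting $s$. So $P^*$ is a $k$-partition.

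Every record $u$ either is a seed or was rejected because of a seed within distance $2r(u)$. Therefore $d(u,s)\le2r(u)$ for each $u$ in the group $G$ of a seed $s$.

Put $c=c(G)$. The centroid minimizes the sum of squares, so

$$\sum_{u\in G}d(u,c)^2\le\sum_{u\in G}d(u,s)^2\le4\sum_{u\in G}r(u)^2 .$$

Also $|G|\,d(s,c)=\bigl\|\sum_{u\in G}(u-s)\bigr\|\le\sum_{u\in G}d(u,s)$, so the triangle inequality gives

$$\sum_{u\in G}d(u,c)\le2\sum_{u\in G}d(u,s)\le4\sum_{u\in G}r(u).$$

Summing over the groups proves the lemma. □

**Proof** (*Lemma 3*). Two records of $G\in P$ are joined by a path of at most $\ell$ edges in $T(G)$. Convexity, the triangle inequality and (for $q=2$) the Cauchy–Schwarz inequality give, for each $u\in G$,

$$d(u,c(G))^q\le\max_{v\in G}d(u,v)^q\le\ell^{\,q-1}\sum_{e\in T(G)}|e|^q .$$

Sum over all records $u$. By (F2), each forest edge is counted at most $m$ times. By (F1), $\sum_e|e|^q\le R_q$. □

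**Proof** (*Lemma 4*). Consider the first moment at which no small component has its designated edge ending in a small component. Until then only pairs of small components have been merged, so every component has at most $2k-2$ records. Call the components that are not small at this moment *cores*.

Each remaining small component points directly into a core, and the rest of the run just adds these designated edges. A path in a final tree therefore has at most $2k-3$ edges inside its core, and at most $k-1$ further edges at each end. The total is at most $4k-5$. □
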